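# Flat Histogram Monte Carlo Algorithms Can Trap Themselves at Constant Gain

Claude

*Autonomous unpublished manuscript*

Contour Monte Carlo and the Wang-Landau algorithm begin with a period of constant gain, which is meant to carry the sampler quickly to every subregion of the phase space. We show that it can have the opposite effect. We construct a three-valued energy on $n$ spins for which the single-flip Metropolis sampler with exact flat histogram weights relaxes in $O(n)$ steps. Yet the run at gain one, started uniformly outside one of the levels, misses that level for $e^{cn}$ steps with high probability. The level may hold any fixed fraction of the configurations. For three levels and one Metropolis step per update, the largest gain that is safe for all finite systems with relaxation time at most $\tau$ is of order $1/\tau$. At gain one, the number of steps needed per update is of order $\tau$, up to a logarithmic factor. For a second energy, the same mechanism finds a rare level exponentially faster than any fixed weights do.

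**KEY WORDS:** Contour Monte Carlo; Hitting Time; Ratchet; Wang-Landau Algorithm.

## 1. INTRODUCTION

Liang's contour Monte Carlo (CMC) algorithm [1] updates its weights after every $L$ Metropolis steps, with gain $\delta_t=\kappa/\max(\kappa,t)$. Its first $\kappa$ iterations thus have gain one, as does the first stage of the Wang-Landau (WL) algorithm [2]. Liang argues that a large $\kappa$ brings the sampler to all subregions quickly. He also argues that the samples need not equilibrate during this initialization, because the self-adjusting weights ensure its success.

Later theory establishes convergence for decreasing gains [3,4] and finiteness of the WL stages under a minorization condition [5]. Studies of speed [6,7] find that adaptation helps, and the slow runs reported in [6] are slow with the exact weights as well. This leaves a natural question. *If the sampler with the exact weights is fast, can the self-adjustment itself keep a run away from a subregion?* We show that it can, for exponentially long, and we locate the values of the gain and of $L$ at which this becomes possible.

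Section 2 fixes the notation. Section 3 describes the results and compares them with earlier work. Section 4 gives an example with explicit constants. The formal statements and proofs are in the Appendix.

## 2. CONTOUR MONTE CARLO AT CONSTANT GAIN

A *system* consists of a finite phase space $\mathcal X$, a function $\psi>0$, a symmetric irreducible proposal matrix $q$, and a partition into nonempty subregions $E_1,\dots,E_m$, where $m\ge2$. Write $J(x)=i$ for $x\in E_i$, and put $g_i=\sum_{x\in E_i}\psi(x)$. For log-weights $\theta\in\mathbb R^m$, the working density and its Metropolis kernel are

$$\psi_\theta(x)=\psi(x)e^{-\theta_{J(x)}},\qquad P_\theta(x,x')=q(x,x')\min\Big\{1,\frac{\psi_\theta(x')}{\psi_\theta(x)}\Big\}\quad(x'\ne x).\tag{1}$$

The desired sampling distribution is uniform. Fix a gain $0<\delta\le1$ and an integer $L\ge1$. Starting from $x_0$ and $\theta^{(0)}=0$, iteration $t=0,1,\dots$ has two parts.

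(a) **(Sampling)** Draw $x_{Lt+1},\dots,x_{Lt+L}$ by $L$ steps of $P_{\theta^{(t)}}$ from $x_{Lt}$. Let $y_i^{(t)}$ be the fraction of these samples that lie in $E_i$.

(b) **(Weight updating)** Set $\theta^{(t+1)}=\theta^{(t)}+\delta y^{(t)}$.

The case $\delta=1$ is the initialization of CMC. The case $\psi\equiv1$, $L=1$ is the first stage of WL with modification factor $e^\delta$. We study the discovery times

$$T_j=\min\{s\ge0:x_s\in E_j\}.$$

The *ideal sampler* is $P_\theta$ with $\theta_i=\log g_i$. Its relaxation time $\tau_*$ is the reciprocal of one minus its second largest eigenvalue. Let $\tau_0$ be the same quantity for $\theta=0$. If the target is multiplied by a function with values in $[a,b]$, the Metropolis Dirichlet form is multiplied by at least $a$, and the variance by at most $b$. Hence

$$\tau_*\le\tau_0\,\frac{\max_i g_i}{\min_i g_i}.\tag{2}$$

Throughout, $c$ and $C$ are positive absolute constants whose values may change, and $C_p$ depends only on $p$.

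## 3. TRAPPING PROPERTY OF FLAT HISTOGRAM ALGORITHMS

Let $h:\mathbb Z\to\{1,2\}$ have period 12, with

$$(h(0),\dots,h(11))=(2,\;1,1,\;2,2,2,\;1,\;2,2,\;1,1,1).\tag{3}$$

Its intervals of constancy, called *blocks*, have lengths $1,2,3,1,2,3,\dots$. Take $\mathcal X=\{0,1\}^n$ and $\psi\equiv1$, and propose to flip a uniformly chosen spin. Let $S(x)$ count the ones among the first $N$ spins. Given $0<p<1$, let $s_0$ be the least integer such that $\{S<s_0\}$ contains at least a fraction $p$ of $\mathcal X$. The subregions are the levels of the energy

$$H(x)=\begin{cases}3,&S(x)<s_0,\\ h(S(x)-s_0),&S(x)\ge s_0.\end{cases}\tag{4}$$

A flip changes $H$ by at most one. For large $N$, each level holds a fraction of $\mathcal X$ bounded away from zero, and $\tau_*\le C_pn$. Nevertheless, there is an absolute constant $\eta>0$ such that a run started uniformly outside $E_3$ satisfies

$$P(T_3\le e^{cN})\le C_pN^{-1/2}\qquad\text{whenever }NL\le\eta\delta n\tag{5}$$

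(Theorem 1). For fixed $\delta$ and $L$, we may take $N$ proportional to $n$. With $p=0.99$, the run misses about 99 percent of the phase space. With $p=0.01$, about 99 percent of the runs started uniformly on the whole space are trapped.

The reason is as follows. While the sampler is in one block, it raises the weight of that level. After it drops into the next block, it is held there until the two weights agree again. The longer it is held, the more it forgets the side from which it entered. The chance of crossing a block therefore depends on the direction of approach, and $S$ acquires a drift away from $E_3$. The low weight of $E_3$ is of no help, because no move into $E_3$ is proposed. This is a feedback ratchet of the kind known from Brownian motors [8], with the weight update acting as the controller.

For CMC, (5) shows that $E_3$ is typically not found in the first $\kappa$ iterations, for any $\kappa\le e^{cN}/L$. A large $\kappa$ thus delays the discovery. The proof uses only $\theta_1-\theta_2$, so it also applies when the desired frequency of $E_3$ is raised, provided that the other two stay equal. With high probability, the trapped run is identical to a run on a system in which $E_3$ is empty. No diagnostic based on the run can then tell the two apart.

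For WL, suppose that the flatness test involves all three levels. The first stage cannot end before $T_3$, so it takes exponential time. The same holds for the $1/t$ algorithm [9], which waits for a visit to every level before it first lowers the gain.

The trap requires a gain that is large on the scale of the relaxation time. For any system with $\tau_*\le\tau$, Theorem 4 bounds all discovery times when

$$4m^2\tau\{\delta+(m-1)\log L\}\le L.\tag{6}$$

The bound depends on the system only through $m$, $\tau$, the ratios of the $g_i$, and the density of the starting law. Theorem 2 shows that no such bound exists for $m=3$ once $\delta\tau\ge CL$. For three subregions we obtain the following thresholds.

| Setting | Discovery times bounded | Discovery times unbounded |
|---|---|---|
| $L=1$ | $\delta\le1/(36\tau)$ | $\delta\ge C/\tau$ |
| $\delta=1$ | $L\ge36\tau(1+2\log L)$ | $L\le\tau/C$ |

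Liang suggests choosing $L$ in proportion to an autocorrelation time, but regards this as unimportant early in the run. In the worst case, a condition of this kind is needed during the initialization itself. We do not settle whether the factor $\log L$ is necessary.

The ratchet can also be useful. If $E_3$ is placed downstream, CMC finds this exponentially small level in $O(n)$ steps, while every fixed choice of weights needs $e^{cN}$ steps (Theorem 3). Thus the ideal sampler gives neither an upper nor a lower bound for discovery times at constant gain, even up to polynomials.

We now compare these results with earlier work. Dayal et al. [6] use the ideal sampler as a benchmark for flat histogram methods, and they observe that WL tunnels faster at large gains. Fort et al. [7] prove an acceleration in a three-state model, and Ding and Anantharam [10] prove one for a self-avoiding walk. The closest result at constant gain is that of Jourdain, Lelièvre and Zitt [11], who show that hidden variables can bias the time-averaged estimate in metadynamics. In (5), the hidden variable prevents a level from being visited.

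Harmful adaptation is known for other procedures. The rule of moving to the least visited neighbor can have superpolynomial cover time [12], and a specially designed adaptation can make a Gibbs sampler transient [13]. We know of no earlier example in which the standard WL update is exponentially slower than its ideal sampler. Our energies are constructed for the purpose, and we make no claim about short-range Hamiltonians.

## 4. AN EXPLICIT EXAMPLE

The constants in (5) are very small. CMC also allows a Boltzmann factor for $\psi$, and then the effect can be large and its proof short.

Take $n$ spins with single-flip proposals, let $S$ count all the ones, and set $\psi=e^{-6S}$ and $\delta=L=1$. Let $E_3=\{S\le n/(1+e^6)\}$, and divide the other configurations into $E_1$ and $E_2$ by the parity of $S$. The three Boltzmann probabilities tend to $1/4$, $1/4$ and $1/2$. Since $\tau_0=n/(1+e^{-6})$, inequality (2) gives $\tau_*\le(2+o(1))n$. We claim that

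$$P(T_3\le M)\le M\,2^{42-9n/400}\qquad\text{whenever }S(x_0)\ge n/40.\tag{7}$$

For $n=10^4$, the chance of seeing $E_3$ within $10^{50}$ steps is less than $10^{-5}$.

To prove (7), consider the run with the parity partition on the whole space. It agrees with the given run until a move into $E_3$ is proposed. Let $z$ be the log-weight of the current parity minus that of the other. A move $S\to S\pm1$ is accepted with probability $\min\{1,e^{z\mp6}\}$. A rejection sends $z$ to $z+1$, and an acceptance sends it to $1-z$. At $z=6$ every move is accepted. It follows that $-5\le z\le6$ always, that downward moves are always accepted, and that any 12 consecutive steps contain an acceptance.

Divide time into rounds of 12 steps. If a round starts at $S\le n/40-12$, its number $Y$ of downward proposals is stochastically dominated by a Binomial$(12,1/40)$ variable. The round multiplies $2^{-S}$ by at most $1/2$ if $Y=0$, and by at most $2^Y$ otherwise. The mean factor is therefore at most

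$$(41/40)^{12}-\tfrac12(39/40)^{12}<0.98.$$

Any other round ends with $2^{-S}\le2^{24-n/40}$. By induction, $E\,2^{-S}\le50\cdot2^{24-n/40}$ at the start of every round. A round can reach $E_3$ only if it starts at $S\le n/400+12$. Markov's inequality and a union bound give (7).

## APPENDIX A

Section A.1 states the theorems. Section A.2 proves a drift estimate for a one-dimensional ratchet, which Section A.3 applies to the examples. Section A.4 proves the general upper bound.

### A.1. Theorems on the Discovery Time

The absolute constant $\eta$ is fixed in Lemma 6. All runs are those of Section 2, with $0<\delta\le1$.

**Theorem 1.** *Fix $0<p<1$, let $N$ be sufficiently large in terms of $p$, and let $n\ge N$. The system (4) satisfies*

$$\Big|\frac{g_3}{2^n}-p\Big|\le\frac{C}{\sqrt N},\qquad \frac{|g_1-g_2|}{2^n}\le\frac C{\sqrt N},\qquad\tau_*\le C_pn.$$

*If $NL\le\eta\delta n$ and $x_0$ is uniform on $E_1\cup E_2$, then $P(T_3\le e^{cN})\le C_pN^{-1/2}$.*

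**Theorem 2.** *For every $\delta$, $L$ and $M\ge1$, there is a system with $\psi\equiv1$, $m=3$, $\min_ig_i\ge c|\mathcal X|$ and $\tau_*\le CL/\delta$ such that $P(T_3>M)\ge c$ when $x_0$ is uniform.*

**Theorem 3.** *Let $N$ be sufficiently large and $n\ge N$. Take $\mathcal X=\{0,1\}^n$ with $\psi\equiv1$, single-flip proposals and $x_0$ uniform. There is a partition into three subregions with the following properties.*

*(i) If $NL\le\eta\delta n$, then CMC satisfies $P(T_3>Rn)\le C/R+Ce^{-cN}$ for all $R>0$.*

*(ii) For every fixed $\theta$, the Markov chain $P_\theta$ satisfies $P(T_3\le e^{cN})\le Ce^{-cN}$.*

**Theorem 4.** *Consider any system with $\tau_*\le\tau$, and put $\Delta=\log(\max_ig_i/\min_ig_i)$. Suppose that the law of $x_0$ is at most $B$ times the normalized $\psi$, and that (6) holds. Then, for every $j$ and every integer $t\ge1$,*

$$P(T_j>Lt)\le\sqrt B\,(Lt+1)^{(m-1)/2}\exp\Big\{-\frac{L}{8m^2\tau}\Big(t-\frac{2m\Delta}{\delta}\Big)\Big\}.$$

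### A.2. A Ratchet on the Integers

The *ladder process* $(k_s)$ is the following run on $\mathbb Z$, with the two levels of $h$ as subregions. From $k$, a move to $k\pm1$ is proposed with probability $\epsilon a_k^\pm$, and otherwise nothing is proposed. The move is accepted with probability $\min\{1,\exp(\theta_{h(k)}-\theta_{h(k\pm1)})\}$. The weights are updated as in Section 2. For an integer $\ell\ge1$ and a number $\eta\le1/50$, consider these conditions.

*C.1:* $0<\epsilon L\le\eta\delta$.

*C.2:* $a_k^+\ge0$, $a_k^-\ge1/2$ and $a_k^++a_k^-\le3$ for all $k$.

*C.3:* $|a_k^\pm-1|\le\eta$ for all $k\le\ell+6$.

Let $D_s$ be the number of the samples $k_1,\dots,k_s$ in level 1 minus the number in level 2. Its successive zeros $0=\sigma_0<\sigma_1<\cdots$ divide time into *cycles*.

We compare one cycle with a kernel $K$ defined in continuous time. A walk starts at $k$ and jumps to each neighbor at rate one. Let $\xi$ be the time at which it first leaves its block. It then runs for a further time $\xi$, with jumps out of its new block suppressed. The law of its final position is $K(k,\cdot)$. This kernel is invariant under translation by 6.

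To compute $K$, choose one end of a block of length $d$, and start at distance $i\in\{0,\dots,d-1\}$ from the other end. Conditioning on the first jump gives

$$E[e^{-r\xi};\ \text{exit at the chosen end}]=u_i/u_d,\tag{8}$$

where $u_0=1$, $u_1=2+r$ and $u_{i+1}=(2+r)u_i-u_{i-1}$. Given $\xi$, the final position in a new block of length 2 or 3 has the following law, with the entry site listed first:

$$\Big(\frac{1+e^{-2\xi}}2,\ \frac{1-e^{-2\xi}}2\Big),\qquad\Big(\frac13+\frac{e^{-\xi}}2+\frac{e^{-3\xi}}6,\ \ \frac{1-e^{-3\xi}}3,\ \ \frac13-\frac{e^{-\xi}}2+\frac{e^{-3\xi}}6\Big).\tag{9}$$

Substituting (8) with $r=0,1,2,3$ into (9) yields Table I. For example, $K(1,3)=\frac13\cdot\frac13+\frac12\cdot\frac18+\frac16\cdot\frac1{24}=\frac{13}{72}$. The last column of the table refers to the function

$$(\chi(0),\dots,\chi(5))=(0,39,74,97,129,164),\qquad\chi(k+6)=\chi(k)+200.$$

**Table I.** The kernel $K$ and the drift of $\chi$

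| $k$ | End points | Probabilities | $K\chi(k)-\chi(k)$ |
|---|---|---|---|
| 0 | −3, −2, −1, 1, 2 | (4, 12, 44, 45, 15)/120 | 17/120 |
| 1 | 0, 3, 4, 5 | (48, 13, 7, 4)/72 | 12/72 |
| 2 | 0, 3, 4, 5 | (24, 32, 11, 5)/72 | 15/72 |
| 3 | 1, 2, 6 | (27, 57, 28)/112 | 7/112 |
| 4 | 1, 2, 6 | (24, 32, 56)/112 | 56/112 |
| 5 | 1, 2, 6 | (13, 15, 84)/112 | 49/112 |

In particular,

$$K\chi\ge\chi+\tfrac1{16},\qquad23\le\chi(k+1)-\chi(k)\le39.\tag{10}$$

**Lemma 5.** *Assume C.1–C.3, and condition on the past up to the start of a cycle at site $k$.*

*(i) The cycle stays within distance $6G$ of $k$, where $G$ is a positive integer variable with $P(G>j)\le(6\eta)^j$.*

*(ii) The mean length of the cycle is at most $C/\epsilon$.*

*(iii) If $k\le\ell$, the law of its end point is within total variation distance $\omega(\eta)$ of $K(k,\cdot)$. Here $\omega$ is a universal function with $\omega(\eta)\to0$ as $\eta\to0$.*

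**Proof:** Inside the cycle, $D_s$ has constant sign. Call the level of the first new sample *high* and the other level *low*. The cycle consists of alternating high and low sojourns, each within one block. Let $G$ be the number of high sojourns. Step $s+1$ uses the weight difference $\theta_1-\theta_2=(\delta/L)D_{L\lfloor s/L\rfloor}$. Inside the cycle, therefore,

$$\theta_{\rm high}-\theta_{\rm low}\ge\frac\delta L(|D_s|-L).\tag{11}$$

(i) During a low sojourn, $|D_s|$ decreases by one at each step, and the cycle ends when it reaches zero. By C.1, C.2 and (11), the conditional probability of returning to the high level before then is at most

$$\sum_{j\ge1}3\epsilon\min\{1,e^{-\delta(j-L)/L}\}\le3\epsilon(L+L/\delta)\le6\eta.$$

This gives the tail bound for $G$. The samples of the cycle occupy at most $2G$ consecutive blocks, and the first sample is within distance one of $k$. This gives the bound on the range.

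(ii) After the first $L$ samples of a high sojourn, (11) shows that every proposal is accepted until the sojourn ends. Three consecutive proposals to the left then suffice to end it. Each step makes a proposal with probability at least $\epsilon/2$, and each proposal points left with probability at least $1/6$. A high sojourn thus has conditional mean length at most $L+C/\epsilon$, and $L\le1/\epsilon$. The length of the cycle is twice its total high time, and $EG\le2$.

(iii) Define an auxiliary cycle with $a^\pm\equiv1$, in which the first proposal to leave the initial block is accepted and all later proposals to change block are rejected. If the exit occurs at step $s+1$, stop it at step $\max\{2s,1\}$. It stays within distance 5 of $k$. Its mean length is at most $4/\epsilon$, since the mean exit time from a block is at most $2/\epsilon$.

Couple the proposals of the two cycles maximally at each step. Their end points agree unless one of three events occurs:

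- The true cycle makes a proposal in its first $L$ steps. This has probability at most $3\eta$.
- $G\ge2$. This has probability at most $6\eta$.
- The proposals disagree while the cycles are still together. By C.3, this has probability at most $2\epsilon\eta\cdot4/\epsilon=8\eta$.

Up to translation, the auxiliary cycle depends only on $k$ modulo 6 and on $\epsilon\le\eta$. As $\epsilon\to0$, the pair formed by $\epsilon s$ and the exit side converges in law to the corresponding pair for $\xi$. The remaining motion has transition matrix $(I+\epsilon A)^{s-1}$, where $A$ is the generator of the walk confined to the new block. This matrix tends to $e^{\xi A}$ when $\epsilon s\to\xi$. The law of the end point therefore converges to $K(k,\cdot)$. □

Let $\zeta_j$ be the first time at which the ladder process is at $j$.

**Lemma 6.** *There are absolute constants $\eta,b>0$ such that, under C.1–C.3, every run from $k_0\ge0$ satisfies*

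$$P(\zeta_0\le M)\le C(e^{-bk_0}+Me^{-b\ell}),\qquad M\ge1.\tag{12}$$

*If $0<k_0<\ell$, then also*

$$P(\zeta_0<\zeta_\ell)\le Ce^{-bk_0},\qquad E\min(\zeta_0,\zeta_\ell)\le C\ell/\epsilon.\tag{13}$$

**Proof:** The jumps of $K$ are bounded. By (10) and Taylor's formula, we can fix $\lambda>0$ so small that $e^{234\lambda}\le2$ and that $W=e^{-\lambda\chi}$ satisfies $KW\le(1-\lambda/20)W$. By Lemma 5(i), a cycle from $k$ has $W(k_s)\le2^GW(k)$ throughout. Moreover,

$$E[2^G;\,G\ge2]\le\frac{24\eta}{1-12\eta},\qquad E\,2^G\le3.$$

Let $k'$ be the end point of the cycle. For $k\le\ell$, apply Lemma 5(iii) to the function $\min\{W/W(k),2\}$. This gives

$$\frac{EW(k')}{W(k)}\le1-\frac\lambda{20}+2\omega(\eta)+\frac{24\eta}{1-12\eta}.$$

Fix $\eta\le1/50$ so small that the right side is at most $\rho=1-\lambda/40$. For $k>\ell$ we have $EW(k')\le3W(\ell)$. Since $W(0)=1$, Markov's inequality also shows that a cycle from any $k$ visits 0 with probability at most $3W(k)$.

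Put $w_i=EW(k_{\sigma_i})$. Then $w_{i+1}\le\rho w_i+3W(\ell)$. Each cycle takes at least one step, so for integer $M$,

$$P(\zeta_0\le M)\le3\sum_{i<M}w_i\le\frac{3W(k_0)+9MW(\ell)}{1-\rho}.$$

This proves (12) with $b=23\lambda$.

For (13), let $F_i=\{\sigma_i<\min(\zeta_0,\zeta_\ell)\}$. By induction, $E[W(k_{\sigma_i});F_i]\le\rho^iW(k_0)$. Summing the chances that a cycle visits 0 gives $P(\zeta_0<\zeta_\ell)\le3W(k_0)/(1-\rho)$. Also $P(F_i)\le\min\{1,\rho^i/W(\ell)\}$, so $\sum_iP(F_i)\le C\ell$. Lemma 5(ii) now bounds the expected time by $C\ell/\epsilon$. □

In the applications, the process is followed only until it reaches 0. We may therefore set $a_k^\pm=1$ for $k\le0$ and at sites that cannot be reached. Conditions C.2 and C.3 then need checking only at the remaining sites.

### A.3. Proofs of Theorems 1–3

**Proof of Theorem 1:** The binomial probabilities of $S$ are unimodal, with maximum at most $CN^{-1/2}$. This gives the estimate for $g_3$. The partial sums of $(-1)^{h(k)}$ are bounded, so summation by parts gives the estimate for $g_1-g_2$. Since $\tau_0=n/2$, inequality (2) gives $\tau_*\le C_pn$.

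Put $k=S-s_0$. Until it reaches 0, this variable is a ladder process with

$$\epsilon=\frac N{2n},\qquad a_k^+=2\Big(1-\frac SN\Big),\qquad a_k^-=\frac{2S}N.\tag{14}$$

Take $\ell=\lfloor\eta N/4\rfloor$. Condition C.1 follows from $NL\le\eta\delta n$. Since $|s_0-N/2|\le C_p\sqrt N$, conditions C.2 and C.3 hold for large $N$. Each value of $k_0$ has probability at most $C_pN^{-1/2}$, so $Ee^{-bk_0}\le C_pN^{-1/2}$. Finally, $T_3>\zeta_0$. Applying (12) with $M=e^{b\ell/2}$ proves the theorem. □

**Proof of Theorem 2:** Put $d=\lceil1/\eta\rceil$, $r=1-1/d$ and $\epsilon=\eta\delta/L$. Let $\mathcal X$ consist of layers $k=-1,\dots,\ell+7$, of sizes

$$n_k=(d-1)^{k+1}d^{\,\ell+7-k}.$$

Layer $-1$ is $E_3$, and layer $k\ge0$ belongs to $E_{h(k)}$. Layer $k$ holds at least a fraction $(1-r)r^{k+1}$ of $\mathcal X$, so $\min_ig_i\ge c|\mathcal X|$. For $x$ in layer $k$ and $x'$ in layer $k+1$, set $q(x,x')=q(x',x)=\epsilon/n_k$. Put the remaining probability on the diagonal.

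A function supported on one layer and having sum zero is an eigenfunction of $I-q$, with eigenvalue at least $\epsilon r$. On functions that are constant on layers, $q$ acts as a birth and death chain with up and down probabilities $\epsilon r$ and $\epsilon$. The nonzero eigenvalues of $I-q$ there are

$$\epsilon\Big(1+r-2\sqrt r\cos\frac{\pi i}{\ell+9}\Big)\ge\epsilon(1-\sqrt r)^2,\qquad1\le i\le\ell+8.$$

Thus $\tau_0\le C/\epsilon$, and (2) gives $\tau_*\le CL/\delta$ uniformly in $\ell$.

Until it reaches 0, the layer index is a ladder process with $a^-=1$ and $a^+=r$, except that $a^+=0$ in the last layer. Conditions C.1–C.3 hold. Choose an absolute constant $k_0$ so that the first term in (12) is at most $1/4$. Then choose $\ell\ge k_0$ so that the second term is at most $1/4$. The uniform start lies in layer $k_0$ with probability at least $c$, and from there $T_3>M$ with probability at least $1/2$. □

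**Proof of Theorem 3:** Keep $S$ and $\ell=\lfloor\eta N/4\rfloor$ as in Theorem 1. Put $s_1=\lfloor N/2\rfloor-\lfloor\ell/2\rfloor$ and $k=S-s_1$. Let $E_3=\{k\ge\ell\}$, and assign every other configuration to $E_{h(k)}$. By Hoeffding's inequality, $\ell/4\le k_0\le3\ell/4$ except with probability $Ce^{-cN}$. Condition on such a start.

(i) The run agrees with the ladder process (14) until it reaches 0 or proposes a move to $\ell$, and C.1–C.3 hold for large $N$. The first proposal into $E_3$ is accepted, because then $\theta_3=0\le\min(\theta_1,\theta_2)$. Hence $T_3\le\zeta_\ell$ on the event $\zeta_\ell<\zeta_0$. Since $\ell/\epsilon\le n$, the claim follows from (13) and Markov's inequality.

(ii) For fixed $\theta$, the variable $k$ is a birth and death chain. Up to a common factor, the resistance of the edge $(i,i+1)$, for $i\le\ell-2$, is

$$r_i=\exp\{\max(\theta_{h(i)},\theta_{h(i+1)})\}\Big/\binom{N-1}{s_1+i}.$$

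Let $k_*=\lfloor\ell/2\rfloor$. From $k\in(k_*,3\ell/4]$, the probability of reaching $\ell-1$ before $k_*$ is

$$\frac{\sum_{i=k_*}^{k-1}r_i}{\sum_{i=k_*}^{\ell-2}r_i}\le N\binom{N-1}{s_1+\ell-4}\Big/\binom{N-1}{s_1+\lfloor3\ell/4\rfloor}\le Ce^{-2cN}.$$

For the first inequality, note that one of the last three edges joins different levels. It therefore carries the largest possible factor, $\exp\{\max(\theta_1,\theta_2)\}$. For the second, each of the roughly $\ell/4$ intervening ratios of consecutive binomial coefficients is bounded by an absolute constant less than one.

In $M$ steps there are at most $M$ departures from $k_*$, together with the initial attempt. A union bound with $M=e^{cN}$ proves (ii). □

### A.4. Proof of Theorem 4

**Proof:** We bound a tilted transition operator, as in the spectral method for Markov chain deviations [14], and keep track of the weights as well as the state. Put $\psi_*(x)=\psi(x)/g_{J(x)}$ and

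$$\Gamma(\theta)=\sum_i\frac{e^{\theta_i}}{g_i},\qquad v_i(\theta)=\frac{e^{\theta_i}}{g_i\Gamma(\theta)},\qquad U_\theta(x)=\frac{v_{J(x)}(\theta)}{m\tau}.$$

(i) *A bound for fixed weights.* Let $\mathcal E_\theta$ be the Dirichlet form

$$\mathcal E_\theta(f)=\frac12\sum_{x,x'}q(x,x')\min\{\psi_\theta(x),\psi_\theta(x')\}\{f(x)-f(x')\}^2,$$

and define $\mathcal E_*$ in the same way from $\psi_*$. Since $\psi_\theta v_J=\psi_*/\Gamma$ and $v_J\le1$, we have $\mathcal E_\theta\ge\mathcal E_*/\Gamma$.

Suppose that $f$ vanishes on $E_j$. This set has probability $1/m$ under $\psi_*/m$. By the Cauchy–Schwarz inequality, the variance of $f$ is then at least $1/m$ times its second moment. Hence

$$\mathcal E_\theta(f)\ge\frac1{m\tau\Gamma}\sum_x\psi_*f^2=\sum_x\psi_\theta U_\theta f^2.$$

Let $Q_\theta$ be the restriction of $P_\theta$ to $\mathcal X\setminus E_j$. We have shown that $Q_\theta\le1-U_\theta\le e^{-U_\theta}$ as quadratic forms on $\ell^2(\psi_\theta)$. Thus $M_\theta=e^{U_\theta/2}Q_\theta e^{U_\theta/2}$ is self-adjoint, with largest eigenvalue at most one. Its entries are nonnegative, so its norm is at most one by the Perron–Frobenius theorem.

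(ii) *The cost of an update.* Define

$$A_t=\frac12\sum_{r=0}^{t-1}\ \sum_{s=Lr+1}^{Lr+L}\{U_{\theta^{(r)}}(x_{s-1})+U_{\theta^{(r)}}(x_s)\},$$

$$\phi_t(x,\theta)=E[e^{A_t};\ T_j>Lt,\ x_{Lt}=x,\ \theta^{(t)}=\theta],\qquad\|\phi_t\|^2=\sum_{x,\theta}\frac{\phi_t(x,\theta)^2}{\psi_\theta(x)}.$$

Let $w(x,\theta,y)$ be the contribution to $\phi_{t+1}$ of the paths with $\theta^{(t)}=\theta$, $y^{(t)}=y$ and final state $x$. As row vectors, $\sum_yw(\cdot,\theta,y)=\phi_t(\cdot,\theta)M_\theta^L$. Since $w\ge0$, step (i) gives

$$\sum_{x,\theta,y}\frac{w(x,\theta,y)^2}{\psi_\theta(x)}\le\|\phi_t\|^2.$$

Now $\phi_{t+1}(x,\theta')=\sum_yw(x,\theta'-\delta y,y)$. Given the last sample $x$, at most $L^{m-1}$ histograms $y$ are possible. Also $\psi_{\theta'-\delta y}\le e^\delta\psi_{\theta'}$. The Cauchy–Schwarz inequality therefore yields

$$\|\phi_{t+1}\|^2\le e^\delta L^{m-1}\|\phi_t\|^2.$$

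With $Z=\sum_x\psi(x)$, we have $\|\phi_0\|^2\le B/Z$. The vector $\theta^{(t)}$ takes at most $(Lt+1)^{m-1}$ values, and each of them satisfies $\sum_x\psi_\theta(x)\le Z$. One more application of the Cauchy–Schwarz inequality gives

$$E[e^{A_t};T_j>Lt]\le\sqrt B\,(Lt+1)^{(m-1)/2}\,(e^\delta L^{m-1})^{t/2}.\tag{15}$$

(iii) *A lower bound for $A_t$ on every path.* Since $e^a\le1+2a$ for $0\le a\le1$,

$$\log\frac{\Gamma(\theta^{(r+1)})}{\Gamma(\theta^{(r)})}\le2\delta\sum_iv_i(\theta^{(r)})y_i^{(r)}=\frac{2\delta m\tau}L\sum_{s=Lr+1}^{Lr+L}U_{\theta^{(r)}}(x_s).$$

The coordinates of $\theta^{(t)}$ sum to $\delta t$, so Jensen's inequality gives $\Gamma(\theta^{(t)})\ge me^{\delta t/m}/\max_ig_i$. Also $\Gamma(0)\le m/\min_ig_i$. Summing over $r$ and using $U\ge0$, we obtain

$$A_t\ge\frac L{4m^2\tau}\Big(t-\frac{m\Delta}\delta\Big).\tag{16}$$

By (6), the last factor in (15) is at most $\exp\{Lt/(8m^2\tau)\}$. Combining (15) and (16) proves the theorem. □
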